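# Identification in Tree-shaped Linear Structural Causal Models with Vector-valued Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic identification is completely understood for linear structural causal models whose directed edges form a tree, provided that every node is a single variable. We solve the problem for trees whose nodes are random vectors of any common dimension $d$, with arbitrary bidirected edges. Every causal effect is then a $d\times d$ matrix. It has exactly $1$, $2^d$, $\binom{2d}{d}$, or infinitely many complex solutions, and a graphical criterion tells in quadratic time which case occurs. Unique identifiability turns out not to depend on $d$. The solutions of one missing cycle can be exponentially many and inexpressible by radicals, yet we compute every identifiable effect with polynomially many arithmetic operations. Finally, we characterize the effects that, like those found with instrumental variables, are given by one matrix formula for all $d$. Some identifiable effects have no such formula, among them all effects in the five trees on five nodes that the half-trek and determinantal criteria miss.

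## 1 INTRODUCTION

A linear structural causal model (SCM) writes each observed variable as a linear function of its direct causes plus an error term (Bollen, 1989). Often the natural unit is a group of variables, such as the $d$ measurements in one wave of a panel study, and causal assumptions are only available between groups (Anand et al., 2023). We consider random vectors $V_0,\dots,V_n$ in $\mathbb R^d$ with

$$V_0=\varepsilon_0,\qquad V_i=\Lambda_iV_{p(i)}+\varepsilon_i\quad(i\ge1),$$

where $p(i)$ is the parent of $i$ in a directed tree. The matrix $\Lambda_i$ is the direct effect of the edge $p(i)\to i$. A bidirected edge $i\leftrightarrow j$ allows an arbitrary covariance $\Omega_{ij}$ between $\varepsilon_i$ and $\varepsilon_j$. If $\Lambda$ denotes the block matrix with $\Lambda_i$ in position $(i,p(i))$, the observed covariances are

$$\Sigma=(I-\Lambda)^{-1}\,\Omega\,(I-\Lambda)^{-T}.\tag{1}$$

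The *identification problem* is to decide which $\Lambda_i$ are determined by $\Sigma$, and to compute them.

Most known methods descend from instrumental variables (IVs). They include instrumental sets (Brito and Pearl, 2002), the half-trek criterion (Foygel et al., 2012), determinantal criteria (Weihs et al., 2018), and auxiliary cutsets (Kumor et al., 2020). None is complete. Complete methods for general graphs use Gröbner bases (García-Puente et al., 2010) or polynomial space (Dörfler et al., 2024). Hollering et al. (2026) find all identifying formulas up to a prescribed degree.

For trees with $d=1$, van der Zander et al. (2022) showed that a cycle of missing bidirected edges gives a quadratic equation, and that a second cycle can select one of its roots. Gupta and Bläser (2024) obtained a complete randomized polynomial-time algorithm, which Briefs and Bläser (2025) accelerated. Van der Zander (2026) gave a complete graphical criterion. All of these results use that each node carries a single unknown.

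**Our results.** We settle the problem for every $d$.

1. Each effect has $1$, $2^d$, $\binom{2d}d$, or infinitely many solutions. The case can be read off the graph in time $O(n^2)$ (Theorem 1). An effect that is uniquely identifiable in one dimension is so in all dimensions.
2. All uniquely identifiable effects can be computed from $\Sigma$ with $\mathrm{poly}(n,d)$ arithmetic operations (Theorem 2). The algorithm uses only linear algebra and never lists the solutions of a cycle.
3. We determine which effects are given by one expression in the blocks of $\Sigma$ that is valid for all $d$ (Theorem 3). Not all identifiable effects are. So no method that produces such expressions can be complete, even for scalar trees.

**Vector-valued Trees and the Existing Methods.** Written out in scalar variables, our models have in-degree $d$, so the tree algorithms do not apply. To our knowledge, no complete polynomial-time method was known for any $d\ge2$. Solving one cycle and testing its roots against another is no longer efficient. There can be $\binom{2d}d$ roots, and for $d\ge3$ these cannot be written with radicals (Proposition 5).

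For $d=1$, Theorem 1 recovers the classification of van der Zander (2026). From that work we take the normalization of the effects, the splitting of nodes by their *views*, and the linearization by inverting the unknowns. Multiplying matrices along a cycle extends the Möbius transformations of Gupta and Bläser (2024). Solving quadratic matrix equations by invariant subspaces is classical (Lancaster and Rodman, 1995).

## 2 PRELIMINARIES

A *tree graph* $\mathcal G=(V,D,B)$ has nodes $0,\dots,n$, directed edges $D$ that form a tree with root $0$, and arbitrary bidirected edges $B$. We write $s\prec i$ if $s$ is a proper ancestor of $i$. A pair $\{i,j\}\notin B$ with $i\ne j$ is a *missing edge*, and then $i$ and $j$ are *partners*. No node is its own partner.

A parameter in dimension $d$ consists of real $d\times d$ matrices $\Lambda_1,\dots,\Lambda_n$ and a positive definite block matrix $\Omega$ with $\Omega_{ij}=0$ for all missing edges. A property holds *generically* if it holds outside a proper algebraic subset of the parameters. The parameters are Zariski dense among the complex pairs $(\Lambda,\Omega)$ with symmetric $\Omega$ and the same zero pattern. Hence a Zariski open condition holds generically as soon as it holds at one such complex pair. We use this throughout.

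A *solution* is a tuple $\Lambda'$ of complex matrices such that $(I-\Lambda')\Sigma(I-\Lambda')^T$ vanishes on all missing edges. The real solutions correspond exactly to the parameters with covariance matrix $\Sigma$ (Foygel et al., 2012). By $|ID_d(\Lambda_i)|$ we denote the generic number of values that $\Lambda_i'$ takes among the solutions. If it is $1$, the effect is *uniquely identifiable*.

**Definition 1.** An *expression* is built from the blocks $\Sigma_{xy}$ and scalar multiples of the identity by sums, products, and inverses. It is *defined* at $\Sigma$ if all its inverses exist. It is *correct for $\Lambda_i$ in dimension $d$* if generically it is defined and equals $\Lambda_i$. A *matrix formula* for $\Lambda_i$ is an expression that is correct in every dimension.

Since $\Sigma_{xy}^T=\Sigma_{yx}$, the transpose of an expression is again an expression.

## 3 BASIC EQUATIONS AND PRELIMINARY IDENTIFICATIONS

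Put $X_i=\Lambda_i-\Lambda_i'$. The residual $V_i-\Lambda'_iV_{p(i)}$ equals $\varepsilon_i+X_iV_{p(i)}$. So a missing edge $\{i,j\}$ with $i,j\ge1$ gives the equation

$$A_{ij}X_j^T+X_iA_{ji}^T+X_iS_{ij}X_j^T=0,\tag{2}$$

where $A_{ij}=\operatorname{Cov}(\varepsilon_i,V_{p(j)})$ and $S_{ij}=\Sigma_{p(i)p(j)}$.

Generically, the matrices $L_0=I$ and $L_i=\Lambda_iL_{p(i)}$ are invertible. Replacing $V_i$ by $L_i^{-1}V_i$ turns all effects into $I$, keeps $\Omega$ generic, and maps solutions bijectively to solutions. When studying the solutions we may therefore assume this *normalization*, under which

$$A_{ij}=\sum_{s\prec j}\Omega_{is},\qquad S_{ij}=\sum_{s\prec i}\sum_{t\prec j}\Omega_{st}.\tag{3}$$

Such a sum is either identically zero or generically invertible, as one sees by setting all permitted blocks to $I$.

Call $i$ *instrumented* if $\{0,i\}$ is missing. Call a missing edge $\{i,j\}$ with $i,j\ge1$ *active* if $A_{ij}\not\equiv0$ and $A_{ji}\not\equiv0$. For $d=1$ these are the rank-2 edges of Gupta and Bläser (2024). A *component* is a connected component of the graph of active edges on $\{1,\dots,n\}$. It is *free* if it has no instrumented node.

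**Lemma 1.** Generically, $\Lambda'$ is a solution if and only if $X_i=0$ outside the free components and (2) holds on the edges of every free component. All effects outside the free components have matrix formulas. If one effect of a component has a matrix formula, then all of them do.

*Proof.* A missing edge $\{0,i\}$ gives $X_i\Sigma_{p(i)0}=0$. The matrix $\Sigma_{p(i)0}$ contains the summand $\Omega_{00}$ and is generically invertible, so this means $X_i=0$. If $A_{ij}\equiv0$, then $i$ is instrumented by (3), and (2) holds for every $X_j$. On an active edge, $X_i=0$ implies $X_j=0$. With $p=p(i)$ and $q=p(j)$, the formulas for an instrumented node $i$ and for an active edge $\{i,j\}$ are

$$\Lambda_i=\Sigma_{i0}\Sigma_{p0}^{-1},\qquad \Lambda_j=(\Sigma_{ji}-\Sigma_{jp}\Lambda_i^T)(\Sigma_{qi}-\Sigma_{qp}\Lambda_i^T)^{-1}.\tag{4}$$

The last inverted matrix is $A_{ij}^T$. ∎

We call the second formula *propagation*. From now on, $K$ is a free component and $v$ is one of its nodes.

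## 4 MISSING CYCLE EQUATIONS

Represent a candidate $\Lambda'_i$ by the row space $U_i\subseteq\mathbb C^{2d}$ of $[\,I,\,-\Lambda_i'\,]$. Matrices act on row vectors from the right. The equation of an edge of $K$ reads

$$U_i\,P_{ij}\,U_j^T=0,\qquad P_{ij}=\begin{pmatrix}\Sigma_{ij}&\Sigma_{i\,p(j)}\\ \Sigma_{p(i)\,j}&\Sigma_{p(i)\,p(j)}\end{pmatrix}.\tag{5}$$

A *projective solution* is any family $(U_i)_{i\in K}$ of $d$-dimensional subspaces that satisfies (5). It is *affine* if no $U_i$ contains a nonzero vector $(0,\eta)$. The affine ones are the solutions that we want to count.

In proofs we use *error coordinates*, which replace $(V_i,V_{p(i)})$ by $(\varepsilon_i,V_{p(i)})$. There, the true effect is the subspace $U^0=\{(\xi,0)\}$, and

$$P_{ij}=\begin{pmatrix}0&A_{ij}\\ A_{ji}^T&S_{ij}\end{pmatrix}.\tag{6}$$

So $P_{ij}$ is generically invertible.

The *double cover* of $K$ has the nodes $i^+$ and $i^-$ for $i\in K$. For every ordered pair $(i,j)$ of neighbors, it has an edge $(i,j)$ that joins $i^+$ and $j^-$. Let $\tilde K$ be its connected component containing $v^+$. If $K$ is bipartite, then $\tilde K$ is $K$ with signs marking the two sides. Otherwise it is the whole double cover.

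**Definition 2.** The matrix $H(\gamma)$ of a walk $\gamma$ in $\tilde K$ is the product, in the order of the walk, of $P_{ij}$ for each step from $i^+$ to $j^-$ and $P_{ij}^{-1}$ for each step from $j^-$ to $i^+$. The closed walks at $v^+$ give a matrix group $\mathcal H$. If $K$ is not bipartite, we fix a walk $\delta$ from $v^+$ to $v^-$ and put $F=H(\delta)$.

**Lemma 2.** The map $(U_i)\mapsto U_v$ is a bijection from the projective solutions onto the $d$-dimensional subspaces $U$ that are invariant under $\mathcal H$ and, if $K$ is not bipartite, *isotropic*, that is, $UFU^T=0$.

*Proof.* Equation (5) says that $U_iP_{ij}$ is the annihilator of $U_j$, so each of the two subspaces determines the other. Thus $U$ can be transported from $v^+$ along the walks of $\tilde K$. The result is independent of the walk if and only if $U$ is invariant under $\mathcal H$. This settles the bipartite case.

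Otherwise we obtain subspaces $U_{i^+}$ and $U_{i^-}$, which have to coincide. Since $U_{v^-}$ is the annihilator of $UF$, it equals $U$ exactly if $U$ is isotropic. In that case the family and its image under the exchange of signs agree at $v^+$, and hence everywhere. ∎

## 5 THE GRAPHICAL CRITERION

For neighbors $i,j$ in $K$, the *view* $\mathrm{view}_i(j)$ is the closest proper ancestor of $j$ that is not a partner of $i$ (van der Zander, 2026). It exists because the root is not a partner of $i$. By (3), the matrix $A_{ij}$ depends only on $i$ and $\mathrm{view}_i(j)$. A walk or cycle *switches* at a node if this node has different views on its predecessor and its successor.

**Definition 3.** Split each node $i^\pm$ of $\tilde K$ into *copies* $(i^\pm,w)$, one for each view $w$ that $i$ has on a neighbor. Let the edge $(i,j)$ join $(i^+,\mathrm{view}_i(j))$ and $(j^-,\mathrm{view}_j(i))$. The connected components of the resulting graph are the *pieces*.

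The *switch graph* $\Gamma$ is the multigraph whose vertices are the nodes of $\tilde K$ and the pieces. Each copy is an edge of $\Gamma$ between its node and its piece. A cycle of $\Gamma$, possibly of length two, is *one-sided* if all nodes of $\tilde K$ on it have the same sign. The number of independent cycles of the connected graph $\Gamma$ is

$$\beta=\#\text{copies}-\#\text{nodes of }\tilde K-\#\text{pieces}+1.$$

Another choice of $v$ at most exchanges the signs.

**Theorem 1.** For every $d\ge1$ and every node $v$ of a free component $K$, the number $|ID_d(\Lambda_v)|$ is as follows.

| Switch graph | $K$ bipartite | $K$ not bipartite |
|---|---|---|
| has a one-sided cycle, or $\beta\ge2$ | $1$ | $1$ |
| $\beta=1$, the cycle is not one-sided | $\binom{2d}{d}$ | $2^d$ if some cycle of $K$ switches, otherwise $1$ |
| $\beta=0$ | $\infty$ | $2$ if $d=1$, otherwise $\infty$ |

Whenever this number exceeds $1$, there are generically at least two real values. The cases of all effects can be determined in time $O(n^2)$.

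**Corollary 1.** Whether an effect in a tree graph is uniquely identifiable depends neither on $d$ nor on whether real or complex solutions are counted.

For the time bound, one pass down the tree for each $i$ yields all views of $i$ and shows which $A_{ij}$ vanish. The rest is graph search. The other claims of Theorem 1 follow from Lemma 2 and the next four propositions. They hold for generic parameters and are proved in the appendix.

**Proposition 1.** Suppose that $\Gamma$ has a one-sided cycle, and choose $v$ so that there is one of sign $-$. Let $\gamma$ be a closed walk at $v^+$ that goes to this cycle, follows it through its pieces, and returns the same way. Let $N_{11}$ and $N_{21}$ be the left blocks of $N=H(\gamma)-I$, computed from (5). Then $\Lambda_v$ is uniquely identifiable, and $N_{11}N_{21}^{-1}$ is a matrix formula for it.

In Propositions 2–4, $\Gamma$ has no one-sided cycle.

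**Proposition 2.** If $\beta\ge2$, the only $\mathcal H$-invariant subspaces are $0$, $U^0$, and $\mathbb C^{2d}$.

**Proposition 3.** If $\beta=1$, then $\mathcal H$ is generated by one matrix $H$.

- (a) If $K$ is bipartite, $H$ has $2d$ distinct eigenvalues. The eigenvectors of any $d$ of them span an affine solution.
- (b) If $K$ is not bipartite and some cycle of $K$ switches, $H$ has $2d$ distinct eigenvalues, which form $d$ pairs $\{\mu,1/\mu\}$. The projective solutions arise by choosing one eigenvalue from each pair, and all of them are affine.
- (c) Otherwise, $H$ has $d$ Jordan blocks of size two with distinct eigenvalues, and $U^0$ is spanned by the eigenvectors. It is the only projective solution.

In (a) and (b), the eigenvectors outside $U^0$ span a second real solution.

**Proposition 4.** If $\beta=0$, then $\mathcal H=\{I\}$. Near $U^0$, the real solutions form a manifold of dimension $d^2$ if $K$ is bipartite, and of dimension $d(d-1)/2$ otherwise. In the latter case there are exactly two solutions for $d=1$, and both are real.

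## 6 THE ALGORITHM

In Propositions 2 and 3(c) the solution is unique, but we still have to find it. Let $\mathcal A$ be the matrix algebra spanned by $\mathcal H$. By Dickson's criterion, its radical is

$$\operatorname{Rad}\mathcal A=\{a\in\mathcal A:\operatorname{tr}(ab)=0\text{ for all }b\in\mathcal A\},$$

so it is the solution space of a linear system (see Friedl and Rónyai, 1985). The rows of its elements span $U^0$, as we show below.

**Algorithm 1: VectorTreeID**

```
input:  tree graph G, covariance matrix Σ with d×d blocks
output: all uniquely identifiable effects

for each component K:
  if K has an instrumented node v:
    compute Λ_v by the first formula in (4)
  else if Γ has a one-sided cycle:
    compute Λ_v by Proposition 1
  else if Theorem 1 gives the value 1:
    A ← algebra generated by H(γ), γ a fundamental cycle of K~ at v+
    U ← span of the rows of a basis of Rad A
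    write U as the row space of [I, −Λ_v]
  else: continue
  propagate Λ_v along a spanning tree of K and output the effects
```

**Theorem 2.** For generic parameters, VectorTreeID returns exactly the uniquely identifiable effects, with their true values. It is deterministic and uses $\mathrm{poly}(n,d)$ arithmetic operations and zero tests.

*Proof.* By Lemma 1, Theorem 1, and Proposition 1, only the third branch needs an argument. The space $U=\mathbb C^{2d}\operatorname{Rad}\mathcal A$ is the smallest invariant subspace with a semisimple quotient. In Proposition 2, the quotient by $U^0$ is simple and $\mathbb C^{2d}$ is not semisimple, so $U=U^0$. In Proposition 3(c), the radical is generated by the nilpotent part of $H$. Its image is spanned by the eigenvectors, so again $U=U^0$.

There are $O(n^2)$ fundamental cycles, each of length $O(n)$. To get a basis of $\mathcal A$, start from $I$ and multiply by the generators until the span stops growing. This takes at most $4d^2$ rounds. ∎

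In Proposition 3(a) and (b), one eigendecomposition of $H$ describes all solutions.

## 7 LIMITS OF CLOSED FORMULAS

The formulas (4) are the scalar IV formulas with blocks in place of numbers. The same happens for any method that solves linear systems of covariances, provided the systems remain true for blocks: one runs Gaussian elimination with the pivots of the scalar case. The half-trek and determinantal criteria are of this kind, because the trek rule and trek separation hold for blocks. The third branch of our algorithm is different, since its length grows with $d$. The next theorem shows that no fixed expression can replace it.

**Theorem 3.** An effect $\Lambda_v$ in a tree graph has a matrix formula if and only if its component has an instrumented node or a one-sided cycle in its switch graph. In all other cases, and for every $d$, no expression is correct for $\Lambda_v$ in both dimensions $d$ and $4d$.

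The proof builds two models of dimension $d$ at which the expression is defined, but whose direct sum is not identifiable. The use of direct sums and triangular blocks comes from free function theory (Helton et al., 2011; Pascoe, 2014).

For $d=1$, one square root suffices to write down every finite set of solutions (Gupta and Bläser, 2024). This fails in higher dimensions.

**Proposition 5.** In the case of Proposition 3(a) with $d\ge3$, the matrix $\Lambda_v$ cannot be obtained from the entries of $\Sigma$ by arithmetic operations and roots.

## 8 EXAMPLES

In all examples the root has a bidirected edge to every other node, so no node is instrumented.

### 8.1 Single Missing Cycles

| Directed edges | Missing cycle | Switches at | Solutions |
|---|---|---|---|
| $0\to1\to2\to3\to4$ | $1,2,3,4$ | $1,2,3,4$ | $\binom{2d}d$ |
| $0\to1\to2\to3\to4$ | $1,2,4,3$ | $2,3$ | $1$ |
| $0\to1\to2\to3\to4$ | $1,3,2,4$ | none | $\infty$ |
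| $0\to1\to2\to3$ | $1,2,3$ | $2$ | $2^d$ |
| $0\to1,\ 0\to2,\ 0\to3$ | $1,2,3$ | none | $2$ if $d=1$, otherwise $\infty$ |

The first, fourth, and fifth graphs all have two solutions for $d=1$. For $d\ge2$ they have three different counts.

### 8.2 Panels with a Confounded Initial State

Consider the path $0\to1\to\dots\to n$, where $\varepsilon_i$ and $\varepsilon_j$ with $i,j\ge1$ may be correlated exactly if $|i-j|\le q$. Let $n\ge2q+4$. Then $1,\dots,n$ form one component. The missing cycle $1,\,q+2,\,2q+4,\,q+3$ switches only at $q+2$ and $q+3$, which gives a one-sided cycle. So all transition matrices have matrix formulas, although the initial state is confounded with every wave.

### 8.3 Trees without a Matrix Formula

Among the graphs on five nodes studied by Weihs et al. (2018), five trees are identifiable but escape the half-trek and determinantal criteria (van der Zander et al., 2022, Figure 3). Each has one bidirected edge away from the root. The last column lists all sets of two or more neighbors on which a node has the same view.

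| Directed edges | Bidirected edge | Equal views |
|---|---|---|
| $0\to1\to2\to3\to4$ | $1\leftrightarrow3$ | $2:\{3,4\}$, $\ 4:\{1,2,3\}$ |
| $0\to1\to2\to3\to4$ | $2\leftrightarrow4$ | $1:\{2,3,4\}$, $\ 3:\{1,2\}$ |
| $0\to1,\ 0\to2\to3\to4$ | $1\leftrightarrow3$ | $2:\{3,4\}$, $\ 4:\{1,2,3\}$ |
| $0\to1,\ 0\to2\to3\to4$ | $2\leftrightarrow4$ | $1:\{2,3,4\}$, $\ 3:\{1,2\}$ |
| $0\to1\to3,\ 0\to2\to4$ | $1\leftrightarrow4$ | $2:\{1,3\}$, $\ 3:\{1,2,4\}$ |

In each row the two sets share only one node. Hence splitting the nodes of one sign already destroys all cycles of $\tilde K$. So $\Gamma$ has no one-sided cycle, and $\beta=10-8+1=3$. By Theorems 1 and 3, all effects are uniquely identifiable in every dimension, but no expression is correct for both $d=1$ and $d=4$.

## 9 CONCLUSIONS

For tree-shaped models with nodes of a common dimension, the graph determines the exact number of solutions, and all identifiable effects can be computed efficiently. The switch graph also separates the effects that have a matrix formula from those that do not. This gives a precise sense in which missing cycles reach beyond instrumental variables.

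We have not solved the case of unequal dimensions, in which the matrices $P_{ij}$ need not be invertible. Already for a root of dimension $r$ with scalar children, (2) is the system of rank-$r$ Gram matrix completion (Singer and Cucuringu, 2010). Nodes with several parents and the numerical stability of the algorithm also remain open.

## References

Anand, T. V., Ribeiro, A. H., Tian, J., and Bareinboim, E. (2023). Causal effect identification in cluster DAGs. *AAAI*.

Bollen, K. A. (1989). *Structural Equations with Latent Variables*. Wiley.

Briefs, Y. and Bläser, M. (2025). Faster generic identification in tree-shaped structural causal models. *NeurIPS*.

Brito, C. and Pearl, J. (2002). Generalized instrumental variables. *UAI*.

Dixon, J. D. and Mortimer, B. (1996). *Permutation Groups*. Springer.

Dörfler, J., van der Zander, B., Bläser, M., and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

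Foygel, R., Draisma, J., and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics* 40.

Friedl, K. and Rónyai, L. (1985). Polynomial time solutions of some problems in computational algebra. *STOC*.

García-Puente, L. D., Spielvogel, S., and Sullivant, S. (2010). Identifying causal effects with computer algebra. *UAI*.

Gupta, A. and Bläser, M. (2024). Identification for tree-shaped structural causal models in polynomial time. *AAAI*.

Helton, J. W., Klep, I., and McCullough, S. (2011). Proper analytic free maps. *Journal of Functional Analysis* 260.

Hollering, B., Misra, P., and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

Kumor, D., Cinelli, C., and Bareinboim, E. (2020). Efficient identification in linear structural causal models with auxiliary cutsets. *ICML*.

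Lancaster, P. and Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Livingstone, D. and Wagner, A. (1965). Transitivity of finite permutation groups on unordered sets. *Mathematische Zeitschrift* 90.

Pascoe, J. E. (2014). The inverse function theorem and the Jacobian conjecture for free analysis. *Mathematische Zeitschrift* 278.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications* 31.

van der Zander, B. (2026). Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.

van der Zander, B., Wienöbst, M., Bläser, M., and Liśkiewicz, M. (2022). Identification in tree-shaped linear structural causal models. *AISTATS*.

Weihs, L., et al. (2018). Determinantal generalizations of instrumental variables. *Journal of Causal Inference* 6.

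## A MISSING PROOFS

In A.1–A.7 we use the normalization (3) and error coordinates. By (6),

$$P_{ij}P_{i'j}^{-1}=\begin{pmatrix}A_{ij}A_{i'j}^{-1}&0\\ *&A_{ji}^TA_{ji'}^{-T}\end{pmatrix},\quad\text{so}\quad H(\gamma)=\begin{pmatrix}h_+(\gamma)&0\\ h_0(\gamma)&h_-(\gamma)\end{pmatrix}\tag{7}$$

for every closed walk $\gamma$ at $v^+$.

### A.1 Flows

Let $Z$ be the space of real functions $y$ on the edges $(i,j)$ of $\tilde K$ whose sum at every node is zero. A closed walk $\gamma$ has a *flow* $y_\gamma\in Z$, which counts steps from $i^+$ to $j^-$ positively and the reverse steps negatively. These flows span $Z$.

For a copy $a$, let $y[a]$ be the sum of $y$ over the edges at $a$. Direct the edges of $\Gamma$ from positive nodes to pieces and from pieces to negative nodes. Then the numbers $y[a]$ form a circulation on $\Gamma$. Every circulation arises in this way, because the pieces are connected.

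Let $Z^+$ consist of the $y\in Z$ with $y[a]=0$ for all positive copies, and define $Z^-$ likewise. Then $\Gamma$ has no one-sided cycle if and only if $Z^+=Z^-$. In that case $\dim Z/Z^+=\beta$.

For nodes $i^+$ and $j^-$ of $\tilde K$, and for $s\ge1$ not a partner of $i$ or $j$, respectively, put

$$c_{is}(y)=\sum_{j\succ s}y(i,j),\qquad c'_{js}(y)=\sum_{i\succ s}y(i,j).$$

For such an $s$, we have $j\succ s$ if and only if $\mathrm{view}_i(j)\succeq s$. So $c_{is}(y)=\sum_{w\succeq s}y[(i^+,w)]$. Together with the vanishing sum at $i^+$, these relations are triangular. Hence $Z^+$ is the common kernel of the $c_{is}$. Likewise, $Z^-$ is the common kernel of the $c'_{js}$.

If $K$ is not bipartite, the transposition $y^T(i,j)=y(j,i)$ preserves $Z$ and exchanges $Z^+$ and $Z^-$.

**Lemma 3.** Let $K$ be non-bipartite and $Z^+=Z^-$. Let $\beta_{\rm sym}$ and $\beta_{\rm alt}$ be the dimensions of the symmetric and the antisymmetric part of $Z/Z^+$. Then $\beta_{\rm alt}\le\beta_{\rm sym}+1$. Moreover, $\beta_{\rm alt}>0$ if and only if some cycle of $K$ switches.

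*Proof.* Let $\hat K$ arise from $K$ by splitting each node according to its views. Suppose it has $\ell$ nodes and $k$ connected components, of which $b$ are bipartite.

The antisymmetric elements of $Z$ and $Z^+$ are the circulations of $K$ and $\hat K$. Thus $\beta_{\rm alt}=(\ell-k)-(|K|-1)$. A cycle of $K$ is a circulation of $\hat K$ exactly if it does not switch, which gives the second claim.

The symmetric elements of $Z$ and $Z^+$ form the kernels of the unsigned incidence matrices of $K$ and $\hat K$. The rank of such a matrix is the number of nodes minus the number of bipartite components. Thus $\beta_{\rm sym}=(\ell-b)-|K|$. The first claim follows from $b\le k$. ∎

### A.2 Walks inside a Piece

Join every node of $\tilde K$ to its copies in the split graph. Contracting these new edges gives $\tilde K$, and collapsing the pieces gives $\Gamma$. Hence there is a surjection $\pi_1(\tilde K)\to\pi_1(\Gamma)$ of fundamental groups, whose kernel is normally generated by the closed walks inside pieces.

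**Lemma 4.** If $\Gamma$ has no one-sided cycle, then $H(\gamma)$ depends only on the image of $\gamma$ in $\pi_1(\Gamma)$. In particular, $\mathcal H=\{I\}$ if $\beta=0$. If $\beta=1$, then $\mathcal H$ is cyclic and $H(\gamma)$ depends only on $y_\gamma$ modulo $Z^+$.

*Proof.* Consider a closed walk inside a piece $C$, with flow $y$. We must show that its matrix is $I$. Write

$$P_{ij}=\begin{pmatrix}A_{ij}&0\\0&I\end{pmatrix}Q(S_{ij})\begin{pmatrix}A_{ji}^T&0\\0&I\end{pmatrix},\qquad Q(S)=\begin{pmatrix}0&I\\I&S\end{pmatrix}.$$

The walk never switches, so the outer factors of consecutive steps cancel. Also $Q(S)Q(S')^{-1}=\left(\begin{smallmatrix}I&0\\S-S'&I\end{smallmatrix}\right)$. So the matrix of the walk is conjugate to $\left(\begin{smallmatrix}I&0\\R&I\end{smallmatrix}\right)$, where

$$R=\sum_{(i,j)}y(i,j)S_{ij}=\sum_{s,t}\kappa(s,t)\,\Omega_{st},\qquad \kappa(s,t)=\sum_{i\succ s,\ j\succ t}y(i,j).$$

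Suppose that $\kappa(s,t)\ne0$ for some $s,t$ that are not partners. Put $r(i)=\sum_{j\succ t}y(i,j)$. Then $\sum_i r(i)=0$ and $\sum_{i\succ s}r(i)\neq0$. So there are nodes $i_1\succ s$ and $i_2\not\succ s$ with $r(i_1)\ne0$ and $r(i_2)\ne0$.

Let $i$ be one of them. All sums $y[a]$ vanish, while $r(i)\ne0$. Hence some copy $(i^+,w)$ carries two edges $(i,j)$ and $(i,j')$ of the support of $y$ with $j\succ t$ and $j'\not\succ t$. This copy lies in $C$. Both $w$ and $t$ are ancestors of $j$, and $t\preceq w$ would imply $t\prec j'$. Therefore $w\prec t\prec j$. By the definition of the view, $t$ is a partner of $i$, and $w$ is also the closest proper ancestor of $t$ that is not a partner of $i$.

The matrix $A_{ti_1}$ contains $\Omega_{ts}$, and $A_{i_1t}$ contains $\Omega_{i_10}$. So $\{i_1,t\}$ is active and $t\in K$. Then $t$ is not instrumented, so $\{i_2,t\}$ is active too. By the previous paragraph, both edges $(i_1,t)$ and $(i_2,t)$ lie in $C$. But $\mathrm{view}_t(i_1)\succeq s$, whereas $\mathrm{view}_t(i_2)\not\succeq s$. Thus $C$ contains two different copies of $t^-$. They form a one-sided cycle of length two, a contradiction. Hence $R=0$.

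The remaining claims hold because $\pi_1(\Gamma)$ is free of rank $\beta$. ∎

### A.3 A Degeneration

We verify open conditions at the parameters

$$\Omega_{00}=I,\qquad \Omega_{i0}=\rho\,T_i,\qquad \Omega_{is}=\rho^2\,\Xi_{is}\qquad(i,s\ge1)$$

with small $\rho\neq0$. Here $T_i$ and $\Xi_{is}=\Xi_{si}^T$ vanish on missing edges, and $T_i$ is invertible for $i\in K$. For $i\in K$ we replace the coordinate $\varepsilon_i$ by $(\rho T_i)^{-1}\varepsilon_i$. This preserves $U^0$ and the property of being affine. Then

$$P_{ij}=Q+\rho\begin{pmatrix}0&D_{ij}\\D_{ji}^T&G_i+G_j^T\end{pmatrix}+O(\rho^2),$$

where $Q=Q(I)$, $D_{ij}=T_i^{-1}\sum_{0\ne s\prec j}\Xi_{is}$, and $G_i=\sum_{0\ne s\prec i}T_s$.

As $\rho\to0$, the matrix of a walk from $v^+$ tends to $I$ if the walk ends at a positive node, and to $Q$ otherwise. On a closed walk the terms $G_i+G_j^T$ cancel to first order, since the flow has sum zero at every node. Using $Q^{-1}=\left(\begin{smallmatrix}-I&I\\I&0\end{smallmatrix}\right)$, we obtain

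$$H(\gamma)=I+\rho\,M(y_\gamma)+O(\rho^2),\qquad M=\begin{pmatrix}M_+&0\\-M_-&M_-\end{pmatrix},\tag{8}$$

where

$$M_+(y)=\sum_{i,s}c_{is}(y)\,T_i^{-1}\Xi_{is},\qquad M_-(y)=\sum_{j,s}c'_{js}(y)\,(T_j^{-1}\Xi_{js})^T.$$

If $K$ is not bipartite, then $M_-(y)=M_+(y^T)^T$.

**Lemma 5.** The following statements hold, and so do their analogues for $M_-$ and $Z^-$.

- (a) Let $y\notin Z^+$ and let $\Xi$ be generic. As the $T_i$ with $i^+\in\tilde K$ vary, the values of $M_+(y)$ contain a Zariski dense open set of matrices.
- (b) If $\dim Z/Z^+\ge2$, then for generic $T$ and $\Xi$ the matrices $M_+(y)$, $y\in Z$, generate the algebra of all $d\times d$ matrices.

*Proof.* A nonzero linear combination of the blocks $\Xi_{is}$ of one row $i$ is generically invertible, as one sees on multiples of $I$. In (a), the matrix $M_+(y)$ is therefore a surjective linear function of the $T_i^{-1}$.

The claim in (b) is an open condition on $\Xi$ and the matrices $T_i^{-1}$. So we may verify it at a point where some of the $T_i^{-1}$ are replaced by zero. The full matrix algebra is generated by two symmetric matrices: a diagonal matrix with distinct entries and the all-ones matrix.

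Suppose first that two functionals $c_{is},c_{is'}$ of the same row are independent. Keep only $T_i^{-1}=I$, take the two generators as $\Xi_{is}$ and $\Xi_{is'}$, and set the other blocks of this row to zero.

Otherwise, the functionals of each row are proportional, and there are independent $c_{is},c_{i's'}$ with $i\ne i'$. Keep only $T_i^{-1}$ and $T_{i'}^{-1}$. Then
$$M_+(y)=c_{is}(y)\,T_i^{-1}E+c_{i's'}(y)\,T_{i'}^{-1}E'$$
with generically invertible $E$ and $E'$. The two coefficient matrices can be chosen as the generators. ∎

### A.4 Proof of Proposition 1

The part of $\gamma$ that follows the cycle switches at no positive node. So its factors in $h_+(\gamma)$ cancel, and $h_+(\gamma)=I$ by (7). Since $y_\gamma\notin Z^-$, Lemma 5(a) and (8) show that $h_0(\gamma)$ is generically invertible.

In the coordinates of (5), these two facts say that $[\,I,\,-\Lambda_v\,]N=0$ and that $N_{21}$ is invertible. Neither statement is affected by the normalization. Thus $\Lambda_v=N_{11}N_{21}^{-1}$. The blocks of $P_{ij}^{-1}$ are expressions, obtained from the Schur complement of the generically invertible block $S_{ij}$. So this is a matrix formula.

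By continuity, the formula holds at every complex parameter at which it is defined. Every solution $\Lambda'$ belongs to a complex parameter with the same $\Sigma$. Hence $\Lambda'_v=\Lambda_v$. ∎

### A.5 Proof of Proposition 2

By Lemma 5(b) and (8), the matrices $h_+(\gamma)$ generically generate the full matrix algebra, and so do the matrices $h_-(\gamma)$. Thus $U^0$ and $\mathbb C^{2d}/U^0$ are irreducible. Any further invariant subspace is therefore a complement of $U^0$, that is, the row space of some $[\,Y,\,I\,]$. Suppose that one exists.

If $K$ is not bipartite, we may assume that it is isotropic. Indeed, transporting it gives complements $[\,Y_i^\pm,I\,]$ at all nodes of $\tilde K$, and these satisfy

$$Y_i^+A_{ij}+A_{ji}^T(Y_j^-)^T+S_{ij}=0$$

for all ordered pairs of neighbors. Transposing shows that the same equations hold with the signs exchanged. So the averages $(Y_i^++Y_i^-)/2$ define a projective solution, which is invariant and isotropic by Lemma 2.

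Write $F=\left(\begin{smallmatrix}0&f_1\\f_2&f_3\end{smallmatrix}\right)$. Then $(Y,z)$ with $z=1$ solves the homogeneous linear system

$$Yh_+(\gamma)+z\,h_0(\gamma)=h_-(\gamma)Y\quad\text{for all }\gamma,\qquad Yf_1+f_2Y^T+zf_3=0,$$

where the last equation is present only for non-bipartite $K$. We show that generically this system has only the zero solution. This is an open condition. So it suffices to use the degeneration, divide the first equations by $\rho$, and check the limit system

$$YM_+(y)=M_-(y)(Y+zI)\quad\text{for all }y\in Z,\qquad Y+Y^T+zI=0.$$

Choose all $T_i$ and $\Xi_{is}$ diagonal with generic entries. Then $M_\pm$ is diagonal, and its entries are nonzero linear functionals $m_\pm^{1},\dots,m_\pm^{d}$ on $Z$. For $a\ne b$, the functionals $m_+^b$ and $m_-^a$ depend on disjoint sets of variables. So they differ, and $Y_{ab}=0$. A diagonal entry gives, omitting the superscript,

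$$Y_{aa}\,m_+=(Y_{aa}+z)\,m_-,\qquad m_+=\sum_{i,s}\tau_i\xi_{is}c_{is},\quad m_-=\sum_{j,t}\tau_j\xi_{jt}c'_{jt}.$$

Here $\tau_i$ and $\xi_{is}$ are the $a$-th diagonal entries of $T_i^{-1}$ and $\Xi_{is}$.

Let $K$ be bipartite. Then $i$ and $j$ range over different sides, and the monomials $\tau_i\tau_j\xi_{is}\xi_{jt}$ are pairwise distinct. Their coefficients in $m_+\wedge m_-$ are the $c_{is}\wedge c'_{jt}$. One of these is nonzero, because each of the two families spans a space of dimension $\beta\ge2$. So $m_+$ and $m_-$ are independent, and $Y_{aa}=z=0$.

Let $K$ be non-bipartite. Then $Y_{aa}=-z/2$, so $z\,(m_++m_-)=0$. We have $(m_++m_-)(y)=m_+(y+y^T)$. Since $\beta\ge2$, Lemma 3 gives $\beta_{\rm sym}\ge1$, so this functional is nonzero. Again $Y_{aa}=z=0$. ∎

### A.6 Proof of Proposition 3

By Lemma 4, the group $\mathcal H$ is generated by $H=H(\gamma)$, where $\gamma$ runs once around the cycle of $\Gamma$. Let $y=y_\gamma$, which is not in $Z^+=Z^-$, and write $M,M_\pm$ for the values at $y$.

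Grassmannians are projective varieties. So the parameters that admit a non-affine projective solution form a Zariski closed set, and it suffices to find one parameter outside it. We use the degeneration. If $M$ has distinct eigenvalues, then so does $H$ for small $\rho$, and the eigenvectors of $H$ converge to those of $M$.

In the limit, a subspace $U$ is transported to itself at positive nodes, and to its $Q$-orthogonal complement at negative nodes. The former contains no nonzero $(0,\eta)$ if the map $(\xi,\eta)\mapsto\xi$ is injective on $U$. The latter contains none if $(\xi,\eta)\mapsto\xi+\eta$ is injective on $U$.

Let $M_+=\operatorname{diag}(a_1,\dots,a_d)$, and let $M_-$ have left eigenvectors $\eta_l$ with eigenvalues $b_l$. If all $2d$ eigenvalues are distinct and nonzero, the eigenvectors of $M$ are

$$(e_k,\,0)\qquad\text{and}\qquad\big(b_l\,\eta_l(M_+-b_lI)^{-1},\ \eta_l\big).\tag{9}$$

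For the second kind, $\xi+\eta=\eta_lM_+(M_+-b_lI)^{-1}$. All conditions checked below are open. By Lemma 5(a), it is therefore enough to check them at one value of $M_+$, or of $(M_+,M_-)$ in case (a).

**(a)** The matrices $M_+$ and $M_-$ depend on the $T_i$ of different sides, so they vary independently. Choose the $\eta_l$ generic. Under each of the two maps, the images of (9) are $e_1,\dots,e_d$ and $d$ generic vectors, so any $d$ of them are independent. Hence all $\binom{2d}d$ invariant subspaces of dimension $d$ give affine solutions.

Now let $K$ be non-bipartite. Let $\gamma'$ follow $\delta$, then $\gamma$ with all signs exchanged, and then $\delta$ backwards. Exchanging the signs replaces each factor by its inverse transpose. So $H(\gamma')=FH^{-T}F^{-1}$ and $y_{\gamma'}=-y^T$.

**(b)** By Lemma 3, $y^T\equiv-y$ modulo $Z^+$. Lemma 4 gives $H(\gamma')=H$, that is, $HFH^T=F$. Moreover $M_-=-M_+^T$, so we can take $\eta_l=e_l$ and $b_l=-a_l$. The eigenvalues $1\pm\rho a_l+O(\rho^2)$ of $H$ are distinct and different from $\pm1$. Hence the same is true generically.

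Eigenvectors with eigenvalues $\mu$ and $\nu$ are $F$-orthogonal unless $\mu\nu=1$. As $F$ is invertible, the eigenvalues form pairs $\{\mu,1/\mu\}$ whose eigenvectors are not orthogonal. So the invariant isotropic subspaces of dimension $d$ are the $2^d$ choices of one eigenvector per pair. By (9), the $l$-th pair tends to $(e_l,0)$ and $(-e_l/2,e_l)$. Thus every choice is affine.

In (a) and (b), both $H$ and $U^0$ are real. So the eigenvalues that do not belong to $U^0$ are closed under complex conjugation, and their eigenvectors span a real solution.

**(c)** By Lemma 3, $y^T\equiv y$ modulo $Z^+$. Lemma 4 gives $H(\gamma')=H^{-1}$, that is, $HF=FH^T$. Hence the generalized eigenspaces $E_\mu$ of $H$ are mutually $F$-orthogonal, and $F$ is nondegenerate on each of them. An invariant isotropic subspace $U$ is the sum of the spaces $U\cap E_\mu$, each of dimension at most $\frac12\dim E_\mu$. If $\dim U=d$, equality holds for every $\mu$.

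Here $M_-=M_+^T$. If $M_+$ is diagonal with distinct nonzero entries, then $M$ has one Jordan block per eigenvalue. This is an open condition, so generically it holds for $H$. Then $E_\mu$ has only one invariant subspace of each dimension, and $U=U^0$. Finally, $h_+(\gamma)$ generically has distinct eigenvalues by (8). So each $U^0\cap E_\mu$ is a line, and each $E_\mu$ has dimension two. ∎

### A.7 Proof of Proposition 4

Lemma 4 gives $\mathcal H=\{I\}$. All projective solutions near the true one are affine. If $K$ is bipartite, every $d$-dimensional subspace is a projective solution, which gives the dimension $d^2$.

Otherwise, $\delta$ followed by $\delta$ with exchanged signs is a closed walk with matrix $FF^{-T}$. So $F$ is symmetric. It is real and invertible, and it has the real isotropic subspace $U^0$ of dimension $d$. Hence it equals $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ in a real basis that extends a basis of $U^0$. The isotropic subspaces near $U^0$ are then the row spaces of $[\,I,\,W\,]$ with $W^T=-W$.

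For $d=1$ there are exactly two isotropic lines, and both are real. In the degeneration they tend to the lines spanned by $(1,0)$ and $(-1,2)$, so both are affine. ∎

### A.8 Proof of Theorem 3

The positive part is given by Lemma 1 and Proposition 1. Now let $K$ be free and without a one-sided cycle. Suppose that an expression $r$ is correct for $\Lambda_v$ in the dimensions $d$ and $4d$. Evaluating $r$ commutes with blockwise direct sums, and with conjugating all blocks by one matrix.

*Step 1: removing the symmetry.* An *extended parameter* is a triple $\theta=(\Lambda,\Lambda^*,\Omega)$ of complex block matrices. Here $\Lambda^*$ has arbitrary blocks $\Lambda_i^*$ in the positions $(p(i),i)$, and $\Omega$ vanishes on missing edges but need not be symmetric. Put
$$\Sigma(\theta)=(I-\Lambda)^{-1}\Omega(I-\Lambda^*)^{-1}.$$
Ordinary parameters are special extended ones. So $r$ is defined at generic extended parameters of dimension $d$ and, by taking direct sums, of dimension $2d$.

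We claim that $r(\Sigma(\theta))=\Lambda_v$ for every extended parameter of dimension $2d$ at which $r$ is defined. By continuity we may assume that $r$ is also defined at $\theta^T=(\Lambda^{*T},\Lambda^T,\Omega^T)$. Consider the blockwise direct sum $\theta\oplus\theta^T$, and let $J$ be the permutation matrix that exchanges the two summands. The map $a\mapsto Ja^TJ$ sends the blocks $\Lambda_i$ and $\Omega_{ij}$ of this sum to its blocks $\Lambda^*_i$ and $\Omega_{ji}$.

Write $J=g^Tg$ with a complex matrix $g$. Then $(gag^{-1})^T=g(Ja^TJ)g^{-1}$. So conjugation by $g$ turns $\theta\oplus\theta^T$ into an ordinary complex parameter of dimension $4d$ at which $r$ is defined. There $r$ returns the true effect, and the first summand gives the claim.

*Step 2: two matching models.* Invertible matrices $L_x,L^*_x$ for all nodes $x$ act on extended parameters by a change of basis, which maps $\Sigma_{xy}$ to $L_x\Sigma_{xy}L_y^*$. A generic extended parameter arises in this way from a normalized one, in which all $\Lambda_i=\Lambda_i^*=I$. Call a normalized parameter of dimension $d$ *good* if $r$ is defined after some change of basis. The good parameters form a nonempty Zariski open set.

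For a normalized parameter put $A_{ij}=\sum_{s\prec j}\Omega_{is}$ and $A^*_{ji}=\sum_{s\prec i}\Omega_{sj}$. The first matrix depends only on the positive copy $a$ at the edge $(i,j)$, and the second only on the negative copy $b$. We write $A_a$ and $A^*_b$. The linear map $\Omega\mapsto(A_a)_a$ is surjective, because $A_{(i^+,w)}$ is $\Omega_{iw}$ plus blocks $\Omega_{is}$ with $s\prec w$. Likewise, $\Omega\mapsto(A^*_b)_b$ is surjective.

Choose invertible $d\times d$ matrices $x_i$ for the positive nodes, $x_j^*$ for the negative nodes, and $W_C$ for the pieces. Assign $x_iW_C$ to each copy of $i^+$ in $C$, and $-W_Cx_j^*$ to each copy of $j^-$ in $C$.

Since there is no one-sided cycle, the positive copies form a forest in $\Gamma$. Solving along this forest shows that every tuple of invertible matrices on the positive copies arises from some choice. The same holds for the negative copies. The choices form an irreducible variety, so a generic choice makes each of the two tuples generic. Hence there are good parameters $\theta_1$ and $\theta_2$ with

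$$A_a(\theta_1)=x_iW_C,\qquad A^*_b(\theta_2)=-W_Cx_j^*$$

for all copies. Both ends of an edge lie in the same piece. Therefore

$$A_{ij}(\theta_1)\,x_j^*+x_i\,A^*_{ji}(\theta_2)=0\quad\text{for every edge }(i,j)\text{ of }\tilde K.\tag{10}$$

*Step 3: the contradiction.* Start from $\theta_1\oplus\theta_2$, and subtract from $\Lambda_i$ and $\Lambda_j^*$ the matrices

$$X_i=\begin{pmatrix}0&x_i\\0&0\end{pmatrix}\ \ (i^+\in\tilde K),\qquad X_j^*=\begin{pmatrix}0&x_j^*\\0&0\end{pmatrix}\ \ (j^-\in\tilde K).$$

All other $X_i$ and $X_j^*$ are zero. Keep $\Sigma$ and define the new $\Omega$ accordingly. Its block at an ordered pair $(i,j)$ of partners with $i,j\ge1$ is

$$A_{ij}X_j^*+X_iA^*_{ji}+X_iS_{ij}X_j^*.$$

The last term vanishes because $S_{ij}$ is block diagonal. On the edges of $\tilde K$, the rest vanishes by (10). If $i^+\in\tilde K$ but $(i,j)$ is not an edge of $\tilde K$, then $j\notin K$ and $\{i,j\}$ is not active. Hence $X_j^*=0$ and $A^*_{ji}=0$. The case $j^-\in\tilde K$ is symmetric. The blocks of all other missing edges, including those at the root, do not change.

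We have found two extended parameters of dimension $2d$ with the same $\Sigma$ and different $\Lambda_v$. Apply the direct sum of the changes of basis that make $\theta_1$ and $\theta_2$ good. Afterwards $r$ is defined at the common $\Sigma$, which contradicts Step 1. ∎

### A.9 Proof of Proposition 5

Treat the parameters as indeterminates, and let $k$ be the field generated over $\mathbb C$ by the entries of $\Sigma$. The coordinate ring over $k$ of the set of solutions is a localization of the polynomial ring in the parameters, so it is an integral domain. Hence the $\binom{2d}d$ values of $\Lambda'_v$ are conjugate over $k$.

These values correspond to the $d$-element sets of eigenvalues of $H$, a matrix over $k$. So the Galois group of its characteristic polynomial acts transitively on these sets. The action is faithful. If $\Lambda_v$ were expressible by radicals, the group would therefore be solvable.

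A group of degree $2d$ that is transitive on $d$-element sets is $(d-1)$-transitive (Livingstone and Wagner, 1965). For $d\ge3$ it is thus primitive. A solvable primitive group consists of affine maps of a vector space over a prime field (see Dixon and Mortimer, 1996). Here this space is $\mathbb F_2^m$ with $2^m=2d$ and $m\ge3$. Affine maps send affine hyperplanes to affine hyperplanes. These have $d$ elements, but not every set of $d$ elements is a hyperplane. This contradicts the transitivity. ∎
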